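# PrivAGS Revisited: A Short Privacy Proof under a Noise Condition, and a Counterexample for the Threshold Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** PrivAGS (Ye et al., 2025) synthesizes attributed graphs and is claimed to satisfy Rényi differential privacy for all parameters. The claim rests on a threshold mechanism whose noise does not depend on the number $d$ of attributes. We show that the privacy theorem for this mechanism is false for large $d$. We then give a short, self-contained privacy proof for the pipeline described in the paper's main text, under an explicit condition on the noise. When one edge and one attribute value are protected, the published noise meets this condition for up to 20 binary attributes, order at most 6 and budget at most 5. Changing one variance meets it for all parameters. Outside the condition, we neither prove nor refute privacy of the final synthetic graph alone.

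**CCS Concepts:** Security and privacy → Data anonymization and sanitization.

**Additional Key Words and Phrases:** Rényi differential privacy, synthetic graph, truncated Gaussian

## 1 Introduction

A synthetic attributed graph lets analysts study a network without seeing its real links or personal attributes. PrivAGS [13] builds one in four private steps, with budgets $\varepsilon_1,\dots,\varepsilon_4$. Its main theorem [13, Theorem 1], which we call the *pipeline claim*, asserts Rényi differential privacy (RDP) of order $\alpha$ with budget $\varepsilon=\varepsilon_1+\dots+\varepsilon_4$.

**Existing Proof.** Three of the steps are Gaussian measurements. The difficulty lies in the bounded Gaussian threshold mechanism (BGTM), which compares the noisy mutual information of every attribute pair with a shared noisy threshold. The *threshold claim* [13, Theorem 2] says that all these comparisons together cost $\varepsilon_2$.

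Its proof has two gaps. Equation (6) of [13] bounds each factor of a product up to a constant, but pays the constant only once. The proof also integrates over the threshold separately for positive and negative answers, although they share it. We know of no other proof of either claim.

**Challenge I: What replaces the threshold argument?** We reveal every noisy number, so that the comparisons need no analysis. Every access to the data is then a Gaussian draw on an interval, and one variance bound handles all four steps. A changed attribute value affects only $d-1$ pairs, and the published noise is often large enough to pay for all of them.

**Challenge II: Can a better argument cover every $d$?** For BGTM, it cannot. One changed value can raise half of the affected scores and lower the other half, and a shared threshold does not hide this.

Our contributions are the following.

- We prove the pipeline claim, for the algorithm specified in Section 4, under a noise condition (Theorem 1). The published noise satisfies the condition in two explicit ranges, and a corrected variance satisfies it always. The proof uses one integration by parts and one Taylor expansion, and it quotes no privacy theorem.
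- We refute the threshold claim. For fixed privacy parameters and an interior threshold, our range of $d$ is optimal for BGTM up to a constant factor (Theorem 2).
- We show that, with the published noise, the pipeline claim fails for large $d$ once the dependency graphs are revealed, provided a community of at least three nodes can occur (Corollary 1).

We therefore **do not prove the pipeline claim at full strength with the published noise**. Corollary 1 shows that no proof by composing the four steps can do so.

## 2 Related Work

### 2.1 Threshold Testing

BGTM resembles the Laplace threshold test of Chen et al. [2], a sparse vector variant with no limit on positive answers. Chen and Machanavajjhala [3] first challenged such variants. Zhang, Xiao and Xie [15] showed that their noise must grow with the number of queries. Lyu, Su and Li [10] explained the error of splitting the threshold integral, and also found a gap in [3].

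The idea of two groups of queries moving in opposite directions comes from this line of work, which concerns pure differential privacy. We realize it with mutual information scores under a single changed value, for truncated Gaussian noise and every finite Rényi order. D'Silva et al. [4] recently found privacy violations in a different graph generator by empirical auditing.

### 2.2 Bounded Gaussian Noise and Composition

Liu [9] calibrated truncated Gaussian noise for pure differential privacy. Fu et al. [6] and Hu et al. [8] showed that truncation to a fixed interval does not increase the Gaussian Rényi bound; see also Cesar and Rogers [1]. This is one half of our Lemma 1. The proofs in [6, 8] work with explicit expressions in the normal distribution function.

We instead combine the classical divergence formula for exponential families (see [12]) with the Taylor argument behind Hoeffding's lemma [7]. This avoids those expressions and also gives a bound in terms of the interval's length, which we need for small communities. The variance bounds involved are classical. Our composition step is the argument of Feldman and Zrnic [5, Theorem 3.1], reproduced in full.

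## 3 Preliminaries

### 3.1 Rényi Differential Privacy

Logarithms are natural. For $\alpha>1$ and laws $P,Q$ with densities $p,q$, let
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}.$$
By Jensen's inequality, applying a function to the outcome cannot increase $D_\alpha$. In particular, every event $S$ satisfies
$$e^{(\alpha-1)D_\alpha(P\|Q)}\ge P(S)^\alpha Q(S)^{1-\alpha}.\tag{1}$$

**Bounded Gaussian.** We write $\mathcal N_J(\mu,\sigma^2)$ for the law on an interval $J$ with density proportional to $e^{-(x-\mu)^2/2\sigma^2}$.

### 3.2 Privacy for Attributed Graphs

The node set and the domains of the $d\ge2$ attributes are public. Let $N\ge2$ be the largest domain size, and let $L=\log N$.

**Definition 1** ([11, 13]). Two graphs are *dimension attribute and edge (DAE) neighbors* if they differ in one edge and in one attribute value of one node. An algorithm $\mathcal A$ satisfies *$(\alpha,\varepsilon)$-DAE RDP* if $D_\alpha(\mathcal A(G)\|\mathcal A(G'))\le\varepsilon$ for all neighbors $G,G'$.

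In a community of $n$ nodes, the *score* of an attribute pair is its empirical mutual information. Let $\Delta_n>0$ bound the change in one score when one node's attributes change. For $n\ge2$, Table 2 of [13] takes
$$\Delta_n=\frac2n\log\frac{n+1}2+\frac{n+1}n\log\frac{n+1}{n-1}\sim\frac{2\log n}{n}.\tag{2}$$
This is valid because the sensitivity bound of [14] is the same expression with $(n-1)/n$ in place of $(n+1)/n$.

## 4 Overview of the Pipeline

We use the following specification, drawn from the main text of [13]. That paper leaves implementation details to external appendices, which we have not seen. Our results apply to any implementation that meets the specification. All noise is drawn afresh.

**Stage 1: Community Detection.** This stage reads only edges and outputs a partition of the nodes. It makes rounds of counting queries, each query chosen from earlier answers. Each round has a sensitivity $s$: for any fixed sequence of answers, changing one edge moves its vector of true counts by at most $s$ in $\ell_2$.

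A round with budget $\varepsilon'$ adds Gaussian noise of variance $\alpha s^2/(2\varepsilon')$ to each count, following [13, Section 3.2]. The budgets sum to at most $\varepsilon_1$. For example, $s=1$ for edge counts between supernodes, and $s=\sqrt2$ for degrees or for one sweep of node-to-community counts.

**Stage 2: Attribute Synthesis.** Each community, of size $n$ say, goes through two steps.

1. *BGTM.* Draw $\eta^*\sim\mathcal N_{[0,L]}(\eta,\sigma_n^2)$, where $\eta$ is public. For each pair with score $I$, draw $I^*\sim\mathcal N_{[0,L]}(I,\sigma_n^2)$. The pairs with $I^*\ge\eta^*$ form the *dependency graph*.
2. *Marginals.* The dependency graph selects some number $w$ of tables of relative frequencies (one per edge in [13]). Each cell receives Gaussian noise of variance at least $2\alpha w/(n^2\varepsilon_3)$.

The *published noise* for BGTM is
$$\sigma_n^2=\frac{4\alpha(L+1)\Delta_n}{(\alpha-1)\varepsilon_2}.\tag{3}$$
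This is the value in the proof of the threshold claim. Algorithm 1 of [13] prints $\sigma$ for $\sigma^2$; Theorem 2(i) refutes that version too.

**Stage 3: Graph Reconstruction.** This stage measures degrees relative to the partition, in rounds as in Stage 1, with total budget at most $\varepsilon_4$.

All other computation, including Louvain, inference, attribute sampling and edge generation, uses only the noisy values and internal coins. We call these values and coins the *transcript*.

**Privacy Budget Analysis.**

**Theorem 1.** *Suppose that every community size $n$ that can occur satisfies*
$$\frac{\alpha(d-1)\Delta_n^2}{2\sigma_n^4}\,\min\{\sigma_n^2,L^2/4\}\le\varepsilon_2.\tag{4}$$
*Then the transcript of this pipeline, and hence its synthetic graph, satisfies $(\alpha,\varepsilon_1+\varepsilon_2+\varepsilon_3+\varepsilon_4)$-DAE RDP. Condition (4) holds in each of the following cases:*

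- *(a) the noise is (3), and $(\alpha-1)^2(d-1)\varepsilon_2\le128\,\alpha\,(1+1/L)^2$;*
- *(b) the noise is (3), and $(\alpha-1)(d-1)\Delta_n\le8(L+1)$;*
- *(c) the parameters are arbitrary, and (3) is replaced by any $\sigma_n^2\ge\alpha(d-1)\Delta_n^2/(2\varepsilon_2)$.*

**Example 1.** The experiments in [13] use $\alpha\le6$, $\varepsilon\le5$ and domains of size at most $2^{20}$, which we read as at most 20 binary attributes. Then
$$\frac{(\alpha-1)^2}{\alpha}(d-1)\varepsilon_2\le\frac{25}6\cdot19\cdot5<512<128(1+1/L)^2.$$
Case (a) covers all these settings with the published noise, for every community size. Case (c) can even reduce the noise. With $n=300$, $N=2$, $\alpha=2$ and $d=20$, it permits a variance more than 17 times smaller than (3).

## 5 Privacy Proof

### 5.1 One Gaussian Draw

**Lemma 1.** *Let $v=\sigma^2$ if $J=\mathbb R$, and $v=\min\{\sigma^2,L^2/4\}$ if $J=[0,L]$. Then*
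$$D_\alpha\big(\mathcal N_J(\mu,\sigma^2)\,\|\,\mathcal N_J(\mu',\sigma^2)\big)\le\frac{\alpha v(\mu-\mu')^2}{2\sigma^4}.$$

*Proof.* Write the density of $\mathcal N_J(\sigma^2\theta,\sigma^2)$ as $f(x)=\exp(\theta x-x^2/2\sigma^2-\psi(\theta))$. Differentiating $\int_J f=1$ twice in $\theta$ shows that $\psi''(\theta)$ is the variance of $f$.

This variance is at most $v$ for every real $\theta$. On $\mathbb R$ it equals $\sigma^2$. On $[0,L]$ it is at most $\int(x-L/2)^2f\le L^2/4$. Moreover $(x-\sigma^2\theta)f=-\sigma^2f'$, so if $m\in[0,L]$ is the mean, integration by parts gives
$$\psi''(\theta)=\int_0^L(x-m)(x-\sigma^2\theta)f\,dx=\sigma^2\big(1-(L-m)f(L)-mf(0)\big)\le\sigma^2.$$

Now put $\theta=\mu/\sigma^2$ and $h=(\mu-\mu')/\sigma^2$. Substituting the two densities gives
$$(\alpha-1)D_\alpha=\psi(\theta+(\alpha-1)h)+(\alpha-1)\psi(\theta-h)-\alpha\psi(\theta).$$
Apply $\psi(\theta+u)\le\psi(\theta)+u\psi'(\theta)+vu^2/2$ to the first two terms. The constant and linear terms cancel, leaving $\alpha(\alpha-1)vh^2/2$. ∎

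### 5.2 The Whole Pipeline

*Proof of Theorem 1.* Fix neighbors $G,G'$ and a transcript $(y_0,y_1,\dots)$, where $y_0$ holds all internal coins and the remaining, finitely many, entries are the noisy values. Let $p_j,q_j$ be the conditional densities of $y_j$ given the earlier entries, under $G$ and $G'$. Call $c_j=D_\alpha(p_j\|q_j)$ the *cost* of entry $j$.

The earlier entries fix the query and its variance, so Lemma 1 bounds the cost of each noisy value.

- A round of Stage 1 or 3 with budget $\varepsilon'$ costs at most $\varepsilon'$. These rounds total at most $\varepsilon_1+\varepsilon_4$.
- Coins and thresholds cost nothing. Neither does Stage 2 in a community that does not contain the changed attribute value.
- In the remaining community, at most $d-1$ scores change, each by at most $\Delta_n$. By (4), they cost at most $\varepsilon_2$.
- In each of that community's $w$ tables, at most two cells change, each by $1/n$. Together they cost at most $2w\cdot\frac{\alpha}{2n^2}\cdot\frac{n^2\varepsilon_3}{2\alpha w}=\varepsilon_3/2$, or nothing if $w=0$.

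Thus $\sum_jc_j\le\varepsilon$ along every transcript. The transcript laws $P,Q$ therefore satisfy
$$e^{(\alpha-1)(D_\alpha(P\|Q)-\varepsilon)}\le\int\prod_j p_j^\alpha q_j^{1-\alpha}e^{-(\alpha-1)c_j}=1.$$
For the equality, integrate from the last entry to the first: by the definition of $c_j$, factor $j$ integrates to 1 in $y_j$. Hence $D_\alpha(P\|Q)\le\varepsilon$.

Finally, substitute the stated variances into (4). Bounding the minimum by $L^2/4$ gives (a), and bounding it by $\sigma_n^2$ gives (b) and (c). ∎

**Remark (other readings).** If a neighbor may change all attributes of one node, the same theorem and proof hold with $\binom d2$ in place of $d-1$.

If $\Delta_n$ in (3) were the $\ell_1$ sensitivity of the *whole score vector*, the pipeline claim would hold for all parameters. Indeed, for a score that moves by $\delta$, the function $\log(p_j/q_j)$ is affine with slope $\pm\delta/\sigma_n^2$ and vanishes somewhere in $[0,L]$. So $c_j\le L|\delta|/\sigma_n^2$, and the scores cost at most $L\Delta_n/\sigma_n^2<\varepsilon_2/4$. However, [13] uses the sensitivity of a single score, both in its proof and in its variance comparison.

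## 6 Limits of the Threshold Mechanism

**Theorem 2.** *Run BGTM on a community of $n$ nodes with $d=2r+1$ attributes, and release only the dependency graph.*

- *(i) Fix $n\ge3$, $N\ge2$, $\eta$, $\alpha$ and $\sigma_n>0$. There are neighboring inputs whose output divergence tends to infinity as $r\to\infty$. In particular, the threshold claim is false.*
- *(ii) Fix $\alpha$, $\varepsilon_2$, $N$ and $0<\eta<L$, and use (2) and (3). There is a constant $K$ such that, for all large $n$, BGTM violates $(\alpha,\varepsilon_2)$-DAE RDP at $r=\lceil K/\Delta_n\rceil$.*

Part (ii) matches the order $d=O(1/\Delta_n)$ in Theorem 1(b). It covers the default threshold of [13], $\eta=-\log\cos(0.4\pi)\approx1.174$, whenever $N\ge4$.

*Proof.* Write $\sigma=\sigma_n$.

**The inputs.** Take attribute columns $x,x'$ that differ at one node, where $x$ is 0 and $x'$ is 1. Let both 0 and 1 also occur at other nodes. Write $H,H'$ for their empirical entropies and $I_0$ for their mutual information.

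Suppose $x'$ has $k\ge2$ ones. It determines $x$ except on those $k$ nodes, exactly one of which has $x=0$. Hence
$$H-I_0=H(x\mid x')=\frac1n\Big(\log k+(k-1)\log\frac k{k-1}\Big)\in\Big[\frac{\log k}n,\frac{1+\log k}n\Big].\tag{5}$$
The same formula gives $H'-I_0$, with $k\ge2$ the number of zeros of $x$. Both gaps are positive.

Attribute 1 is $x$ in $G$ and $x'$ in $G'$. In both graphs, the other attributes are $r$ copies of $x$ and $r$ copies of $x'$. Let the graphs also differ in any one edge, which BGTM ignores. They are neighbors, and attribute 1 has these scores:

| Input | With a copy of $x$ | With a copy of $x'$ |
|---|---|---|
| $G$ | $H$ | $I_0$ |
| $G'$ | $I_0$ | $H'$ |

**The test.** Let $S$ be the event that attribute 1 is adjacent to more copies of $x$ than of $x'$. Let $T_\mu(t)$ be the probability that a draw from $\mathcal N_{[0,L]}(\mu,\sigma^2)$ is at least $t$. For $0<t<L$,
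$$\frac{T_\mu(t)}{1-T_\mu(t)}=\frac{\int_t^Le^{\mu(u-t)/\sigma^2}e^{-u^2/2\sigma^2}du}{\int_0^te^{\mu(u-t)/\sigma^2}e^{-u^2/2\sigma^2}du}.$$
The numerator strictly increases with $\mu$ and the denominator decreases. Thus
$$\gamma(t):=T_{\min\{H,H'\}}(t)-T_{I_0}(t)>0.$$

Given $\eta^*=t$, the difference between the two adjacency counts is a sum of $2r$ independent variables, each in an interval of length 1. Its mean is at least $r\gamma(t)$ under $G$ and at most $-r\gamma(t)$ under $G'$. By Hoeffding's inequality [7], such a sum deviates from its mean by at least $a>0$ in a given direction with probability at most $e^{-a^2/r}$. So the output laws $P,Q$ satisfy
$$P(S)\ge1-\beta,\qquad Q(S)\le\beta,\qquad\text{where }\beta=\mathbb E\,e^{-r\gamma(\eta^*)^2}.\tag{6}$$
By (1),
$$D_\alpha(P\|Q)\ge\log\frac1\beta+\frac\alpha{\alpha-1}\log(1-\beta),\tag{7}$$
which tends to infinity as $\beta\to0$.

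**Part (i).** Neither $\gamma$ nor the law of $\eta^*$ depends on $r$, and $\gamma(\eta^*)>0$ almost surely. Dominated convergence gives $\beta\to0$.

**Part (ii).** Write (3) as $\sigma^2=c\Delta_n$, with $c$ constant, and let $n\to\infty$. By continuity, some distribution with full support on $N$ symbols has entropy $\eta$. Choose $x$ with frequencies within $O(1/n)$ of it. Then $H,H'=\eta+O(1/n)$, and by (5) both gaps are asymptotic to $(\log n)/n\sim\sigma^2/(2c)$. In particular, $H$, $H'$ and $I_0$ all equal $\eta+o(\sigma)$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Since $0<\eta<L$, truncation removes mass $e^{-\Omega(1/\sigma^2)}=o(\sigma)$ at each of these centers and at $\eta$. So $T_\mu(t)=\Phi((\mu-t)/\sigma)+o(\sigma)$ for these $\mu$, uniformly in $t\in[0,L]$. For fixed $z$, the mean value theorem gives
$$\gamma(\eta+\sigma z)=\Big(\frac{\varphi(z)}{2c}+o(1)\Big)\sigma,\qquad\text{so}\qquad r\gamma(\eta+\sigma z)^2\to\frac{K\varphi(z)^2}{4c}.$$

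The density of $(\eta^*-\eta)/\sigma$ tends to $\varphi$ and is eventually at most $2\varphi$. By dominated convergence,
$$\beta\to\int_{\mathbb R}\varphi(z)\,e^{-K\varphi(z)^2/(4c)}\,dz.$$
This integral tends to 0 as $K\to\infty$. For a large enough fixed $K$, the right side of (7) therefore exceeds $\varepsilon_2$ for all large $n$. ∎

**Corollary 1.** *Fix all parameters except $d$, and use the published noise. Suppose that, for some edge set, Stage 1 outputs a community of at least three nodes with positive probability. Then no bound independent of $d$ holds for the Rényi privacy loss of releasing the partition and the dependency graphs.*

*Proof.* Give $G$ that edge set, and fix a set $C$ of at least three nodes that is a community with probability $\rho>0$. Since Stage 1 reads only edges, $\rho$ does not depend on $d$. Place the columns of Theorem 2(i) on $C$, with constant values elsewhere, and change any one edge in $G'$.

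Consider the event that $C$ is a community and its dependency graph lies in $S$. By (6), it has probability at least $\rho(1-\beta)$ under $G$ and at most $\beta$ under $G'$. Since $\beta\to0$, inequality (1) finishes the proof. ∎

## 7 Conclusion

For the pipeline of Section 4, privacy under condition (4) follows from one variance bound and a count of the queries that a neighbor can change. The published noise meets the condition in the binary-attribute settings of Example 1, and the variance in Theorem 1(c) meets it for all parameters.

With the published noise and unrestricted $d$, the threshold claim is false. Whether the final synthetic graph is nevertheless private in that regime remains open. A proof would have to show that the particular sampling procedure hides what the dependency graphs reveal.
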